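\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\title{On the extremality of Gaussian Cayley matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the expected spectral norm of any Gaussian series with coefficient matrices $A_i$ by an explicit, dimension-free function of its matrix variance and the eigenvalues of the block matrix $[A_jA_i]$.
The additive error has the order of the square root of the top eigenvalue.
With complex Gaussian variables, the Cayley matrix of every finite group attains this bound to within an error of the same order.
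With real Gaussian variables, it attains the bound up to a universal factor.
\end{abstract}

\section{Introduction}

A tuple $A_1,\ldots,A_n\in\C^{d\times d}$ determines the real and complex Gaussian series
\[
X:=\sum_{i=1}^n x_iA_i,
\qquad
Z:=\sum_{i=1}^n z_iA_i,
\qquad
z_i:=x_i+\mathrm{i}y_i,
\]
where the $x_i$ and $y_i$ are independent standard Gaussians.
When the tuple is the left regular representation $\rho$ of a group $G$ of order $n$, these are the \textit{Gaussian Cayley matrices} $X_G$ and $Z_G$ of Bandeira, Kunisky, Mixon, and Zeng~\cite{BKMZ}.
Those authors proved\footnote{Throughout, $C$ denotes a universal constant that may change between occurrences, $a\lesssim b$ means $a\leq Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.}
\begin{equation}
\label{eq.source}
\sqrt{n}\lesssim\E\|X_G\|\lesssim\sqrt{n}\cdot m(G),
\qquad
m(G):=\inf_{s\geq0}\bigg(s+\sum_{\pi\in\Sigma}\frac{e^{-d_\pi s^2/2}}{\sqrt{d_\pi}}\bigg),
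\end{equation}
where $\Sigma$ indexes the irreducible representations of $G$ and $d_\pi$ is the degree of $\pi$.
They offered these matrices as test cases for general concentration inequalities.
We ask whether they are in fact the \textit{worst} cases.
Does every tuple have a list of ``degrees'' that controls the norm of its Gaussian series, in such a way that no tuple does worse than a group with the same list?

For complex series, the answer is yes, up to an explicit additive error.
Suppose the $A_i$ are self-adjoint and not all zero.
Following Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti, and Wang~\cite{BKNPW}, form the self-adjoint operator
\[
T:=\sum_{i,j=1}^n A_jA_i\otimes e_ie_j^*
\qquad\text{on }\C^d\otimes\C^n.
\]
We call its positive eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, listed with multiplicity, the \textit{crossing spectrum} of the tuple.
The list is nonempty since $\Tr T>0$.
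Put
\[
\sigma:=\bigg\|\sum_{i=1}^nA_i^2\bigg\|^{1/2},
\qquad
\kappa:=\sqrt{\lambda_1},
\qquad
\mu:=\max_k\sqrt{\lambda_k\log(k+1)}.
\]
The first parameter is classical and the second is from~\cite{BKNPW}.
The third will take the place of $\sqrt{n}\cdot m(G)$.
For matrices that are not self-adjoint, we use the parameters of the dilations $\tilde{A}_i:=\big[\begin{smallmatrix}0&A_i^*\\A_i&0\end{smallmatrix}\big]$, recalling that dilation preserves the norm.
Finally, define
\[
J_\sigma(t):=\int_{2\sigma}^t\sqrt{s^2-4\sigma^2}\,ds
\quad(t\geq2\sigma),
\qquad
\Phi(\sigma,\mu):=J_\sigma^{-1}(\mu^2).
\]
The function $\Phi$ is increasing in each argument, and it lies between $\max\{2\sigma,\sqrt2\mu\}$ and $2\sigma+\sqrt2\mu$.

\begin{theorem}
\label{thm.main}
Suppose $A_1,\ldots,A_n\in\C^{d\times d}$ are not all zero.
\begin{itemize}
\item[(a)]
If the $A_i$ are self-adjoint, then
\[
\E\|X\|\leq\Phi(\sigma,\mu)+C\kappa.
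\]
\item[(b)]
If the $A_i$ are arbitrary and $\sigma,\kappa,\mu$ are the parameters of their dilations, then
\[
\E\|Z\|\leq\Phi(\sqrt2\sigma,\mu)+C\kappa.
\]
\end{itemize}
\end{theorem}

Every group saturates part~(b), and it continues to do so after any of its irreducible representations are discarded.
Given a nonempty $S\subseteq\Sigma$, let $\rho_S$ denote the restriction of $\rho$ to the sum of the isotypic components in $S$, and put $Z_{G,S}:=\sum_{g\in G}z_g\rho_S(g)$.

\begin{theorem}
\label{thm.cayley}
Let $G$ be a group of order $n$, and let $S\subseteq\Sigma$ be nonempty.
The dilations of $\{\rho_S(g)\}_{g\in G}$ have parameters
\[
\sigma^2=n,
\qquad
\kappa^2=\frac{n}{\min_{\pi\in S}d_\pi},
\qquad
\mu^2=\max_{D\in\mathbb{N}}\frac{n}{D}\log\bigg(1+\sum_{\pi\in S:\,d_\pi\leq D}d_\pi^3(d_\pi+1)\bigg),
\]
and the following hold:
\begin{itemize}
\item[(a)]
$\big|\,\E\|Z_{G,S}\|-\Phi(\sqrt2\sigma,\mu)\,\big|\lesssim\kappa$.
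\item[(b)]
If $S=\Sigma$, then $\E\|X_G\|\asymp\Phi(\sigma,\mu)\asymp\sqrt{n}\cdot m(G)$.
\end{itemize}
\end{theorem}

Together, these theorems answer our question.
Take any tuple, of any length and dimension, whose dilations have parameters $\sigma,\kappa,\mu$ no larger than those in Theorem~\ref{thm.cayley}.
Then
\[
\E\|Z\|\leq\E\|Z_{G,S}\|+C\sqrt{n/\min\nolimits_{\pi\in S}d_\pi}.
\]
The error is of lower order when $\min_{\pi\in S}d_\pi\to\infty$, and also when $S=\Sigma$ and $m(G)\to\infty$.

Section~2 compares Theorem~\ref{thm.main} with earlier inequalities.
Theorems~\ref{thm.main} and~\ref{thm.cayley} are proved in Sections~3 and~4, and Section~5 describes some limitations and questions.

\section{The reach of existing bounds}

To make comparisons, we need some calculus.
Note that $\Phi$ is homogeneous of degree one.

\begin{lemma}
\label{lem.calculus}
Suppose $\sigma>0$, $\mu\geq0$, $t\geq2\sigma$, and $h\geq0$.
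\begin{itemize}
\item[(a)]
$\sqrt{4\sigma^2+2\mu^2}\leq\Phi(\sigma,\mu)\leq2\sigma+\sqrt2\mu$.
\item[(b)]
$J_\sigma(t+h)\geq J_\sigma(t)+\frac23h^{3/2}\sqrt{t}$.
\item[(c)]
$J_\sigma(t)=2\int_{\sigma^2}^{t^2/4}\arccosh\big(\frac{t}{2\sqrt{b}}\big)\,db$.
\item[(d)]
If $\sigma'\geq\sigma$ and $\mu'\geq\mu>0$, then
\[
0\leq\Phi(\sigma',\mu')-\Phi(\sigma,\mu)\leq\sqrt2(\mu'-\mu)+C\,\frac{\sigma'^2-\sigma^2}{\sqrt{\sigma\mu}}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), integrate $s-2\sigma\leq\sqrt{s^2-4\sigma^2}\leq s$.
For (b), use $s^2-4\sigma^2\geq(s-t)t$ for $s\geq t$.
The two sides of (c) vanish at $\sigma=t/2$ and have the same derivative in $\sigma^2$.
For (d), write $\Phi=2\sigma\cosh\varphi$.
Implicit differentiation gives
\[
\frac{\partial\Phi}{\partial\mu}=\frac{2\mu}{\sqrt{\Phi^2-4\sigma^2}}\leq\sqrt2,
\qquad
\frac{\partial\Phi}{\partial(\sigma^2)}=\frac{\varphi}{\sigma\sinh\varphi}
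\lesssim\frac{1}{\sigma\sqrt{\cosh\varphi}}
\lesssim\frac{1}{\sqrt{\sigma\mu}},
\]
where we used (a) in each estimate.
Both derivatives are positive.
\end{proof}

The noncommutative Khintchine inequality~\cite{LPP} bounds $\E\|X\|$ by $C\sigma\sqrt{\log(2d)}$.
It was shown in~\cite{BKMZ} that this inequality and its refinements by Tropp~\cite{Tropp} and by Bandeira, Boedihardjo, and van Handel~\cite{BBvH} give the same estimate of $\E\|X_G\|$ for all groups of a given order.
The following recent result does detect the group, once the trivial representation is removed; see Proposition~1.3, Theorem~1.5, and Section~5.1 of~\cite{BKNPW}.

\begin{proposition}
\label{prop.fock}
For self-adjoint $A_1,\ldots,A_n\in\C^{d\times d}$, it holds that
\[
\E\|X\|\leq2\sigma+6\kappa\sqrt{\log d}.
\]
Moreover, $\kappa\leq\min\{\sigma,v\}$, where $v^2$ is the norm of the covariance matrix of the entries of $X$.
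\end{proposition}

Theorem~\ref{thm.main} recovers this bound up to the additive error $C\kappa$:

\begin{lemma}
For self-adjoint $A_1,\ldots,A_n\in\C^{d\times d}$, not all zero,
\[
\Phi(\sigma,\mu)\leq2\sigma+\kappa\sqrt{2\log d}+C\kappa.
\]
\end{lemma}

\begin{proof}
We have $\Tr T^2=\Tr(\sum_iA_i^2)^2\leq d\sigma^4$.
Thus $\lambda_k\leq\kappa^2\min\{1,\sqrt{k_0/k}\}$ with $k_0:=d(\sigma/\kappa)^4\geq1$, and so
\[
\mu^2\leq\kappa^2(\log(2k_0)+1)\leq\kappa^2\log d+C\kappa^{3/2}\sigma^{1/2}.
\]
Lemma~\ref{lem.calculus}(b) gives $\Phi(\sigma,\mu)\leq\Phi(\sigma,\kappa\sqrt{\log d})+C\kappa$, and Lemma~\ref{lem.calculus}(a) finishes the proof.
\end{proof}

The gain can be large, since $\kappa$ only records the smallest degree.
Take $G=\Alt(5)^K$, and let $S$ consist of the nontrivial representations.
Then $\kappa^2=n/3$, and so Proposition~\ref{prop.fock} only gives a bound of order $\sqrt{n\log n}$.
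There are $2K$ irreducible representations of degree $3$, and at most $(4K+1)^{\log_3D}$ of degree at most $D$.
The formula in Theorem~\ref{thm.cayley} then gives $\mu\asymp\sqrt{n\log\log n}$, which is the true order of the norm.

For real symmetric matrices with independent Gaussian entries, Lata\l a, van Handel, and Youssef~\cite{LvHY} proved the dimension-free estimate
\begin{equation}
\label{eq.lvhy}
\E\|X\|\asymp\sigma+\E\max_{a,b}|X_{ab}|.
\end{equation}
Here, the $A_i$ may be taken to be orthogonal, with Frobenius norms $v_1\geq v_2\geq\cdots$, and the last term has the order of $\omega:=\max_kv_k\sqrt{\log(k+1)}$.
Our definition of $\mu$ is modeled on this expression.
Theorem~\ref{thm.main} implies the difficult half of~\eqref{eq.lvhy}, namely, the upper bound.
Indeed, $T$ differs from the corresponding operator for $\{A_i\}_{i>q}$ by a matrix of squared Frobenius norm at most $2q\sigma^2v_1^2$.
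Weyl's inequality and the last part of Proposition~\ref{prop.fock} give
\[
\lambda_k\leq v_{q+1}^2+\sigma v_1\sqrt{2q/k},
\]
where $v_i:=0$ for $i>n$.
Taking $q=\lfloor\sqrt{k}\rfloor$ yields $\kappa\lesssim\mu\lesssim\sigma+\omega$.

The closest precedent for our extremality statement also concerns independent entries.
In that setting, Brailovskaya and van Handel~\cite{BvH} show that the moments are dominated by those of a matrix with identically distributed entries.

\section{Sharp bounds using the crossing spectrum}

The proof of Theorem~\ref{thm.main} deletes the vectors of an orthonormal basis one at a time.
A deletion can lower the norm only if the deleted vector overlaps a top eigenvector of the current matrix.
We bound this overlap in terms of $T$, and we choose the basis so that the bound improves as the deletions proceed.
Given a self-adjoint matrix $H$, let $E_t(H)$ denote its spectral projection for the set $\{s:|s|>t\}$.

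\begin{lemma}
\label{lem.peel}
Suppose $H\in\C^{d\times d}$ is self-adjoint and $u_1,\ldots,u_d$ is an orthonormal basis.
Let $Q_i$ be the orthogonal projection onto the span of $u_i,\ldots,u_d$, and put $H_i:=Q_iHQ_i$.
Then for every $t>0$,
\[
\|H\|\leq t+3\sum_{i=1}^d\big\langle u_i,|H_i|E_t(H_i)u_i\big\rangle.
\]
\end{lemma}

\begin{proof}
The norms $h_i:=\|H_i\|$ decrease from $h_1=\|H\|$ to $h_{d+1}:=0$.
Suppose $h_i>t$, and let $\phi$ be a unit eigenvector of $H_i$ with eigenvalue $s=\pm h_i$.
Write $\phi=cu_i+\phi'$ with $\phi'$ in the range of $Q_{i+1}$.
Then $\|\phi'\|\leq1$ and
\[
\langle\phi',H_{i+1}\phi'\rangle
=\langle\phi-cu_i,H_i(\phi-cu_i)\rangle
=s-2s|c|^2+|c|^2\langle u_i,H_iu_i\rangle.
\]
It follows that $h_i-h_{i+1}\leq3h_i|c|^2\leq3\langle u_i,|H_i|E_t(H_i)u_i\rangle$.
Now sum over all $i$ with $h_i>t$.
\end{proof}

Given an operator $M$ on $\C^d\otimes\C^n$, let $\Tr_2M\in\C^{d\times d}$ denote its partial trace over $\C^n$.
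Number the factors of $\C^d\otimes(\C^n)^{\otimes k}$ from $0$ to $k$, let $M_l$ act as $M$ on factors $0$ and $l$, and put
\[
M^{(k)}:=M_1+\cdots+M_k.
\]
The map $M\mapsto M^{(k)}$ is linear and order preserving.
For a projection $Q$ on $\C^d$, we abbreviate $(Q\otimes I)M(Q\otimes I)$ by $QMQ$.

The next lemma is where the function $J$ enters.
Its proof starts from the splitting of $X$ into creation and annihilation parts used in~\cite{BKNPW}.
Instead of estimating moments, we then run a discrete decay argument in the style of Agmon~\cite{Agmon}.

\begin{lemma}
\label{lem.tail}
Let $Q$ be an orthogonal projection and $u$ a unit vector in its range.
Suppose $a\geq0$ and $\theta>0$ satisfy
\[
(QTQ)^{(k)}\preceq(a+k\theta)I
\qquad\text{for all }k\geq1.
\]
\begin{itemize}
\item[(a)]
In the setting of Theorem~\ref{thm.main}(a), put $Y:=QXQ$ and $\tau:=\sqrt{\sigma^2+a}$.
\item[(b)]
In the setting of Theorem~\ref{thm.main}(b), assume that $Q$ is block diagonal on $\C^d\oplus\C^d$ and that $u$ lies in one of the summands.
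Put $Y:=Q\tilde{Z}Q$ and $\tau:=\sqrt{2(\sigma^2+a)}$.
\end{itemize}
In either case, $\E\|E_t(Y)u\|^2\leq e^{-J_\tau(t)/\theta}$ for every $t\geq2\tau$.
\end{lemma}

\begin{proof}
We work in the $L^2$ space of random vectors with values in the range of $Q$.
Put $b_k:=\sqrt{\tau^2+k\theta}$.
We claim there are subspaces $\mathcal{H}_0,\mathcal{H}_1,\ldots$ with $u\in\mathcal{H}_0$ such that every $f\in\mathcal{H}_k$ satisfies
\begin{equation}
\label{eq.ladder}
Yf=f_++f_-,
\qquad
f_\pm\in\mathcal{H}_{k\pm1},
\qquad
\|f_+\|\leq b_k\|f\|,
\qquad
\|f_-\|\leq b_{k-1}\|f\|,
\end{equation}
where $f_-=0$ if $k=0$.

In case~(a), let $\mathcal{H}_k$ consist of the vectors whose entries lie in the $k$th Wiener chaos.
Multiplication by $x_i$ equals $\partial_i+\partial_i^*$, and $\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i$.
Take $f_+:=Q\sum_iA_i\partial_i^*f$ and $f_-:=Q\sum_iA_i\partial_if$.
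Then
\begin{equation}
\label{eq.creation}
\|f_+\|^2
\leq\bigg\|\sum_iA_i\partial_i^*f\bigg\|^2
=\bigg\langle f,\sum_iA_i^2f\bigg\rangle+\sum_{i,j}\langle\partial_if,A_jA_i\partial_jf\rangle.
\end{equation}
The Fock space isometry identifies $f$ with a tensor $F\in\C^d\otimes(\C^n)^{\otimes k}$ that is symmetric in factors $1,\ldots,k$.
It identifies $\partial_i$ with $\sqrt{k}$ times the contraction of factor $1$ against $e_i$.
Hence, the last sum in~\eqref{eq.creation} equals $k\langle F,T_1F\rangle=\langle F,(QTQ)^{(k)}F\rangle$, and it vanishes if $k=0$.
This gives the bound on $f_+$.
The bound on $f_-$ follows because the lowering map $\mathcal{H}_k\to\mathcal{H}_{k-1}$ is adjoint to the raising map $\mathcal{H}_{k-1}\to\mathcal{H}_k$.

In case~(b), define
\[
\alpha_i:=\tfrac{1}{\sqrt2}(\partial_{x_i}-\mathrm{i}\partial_{y_i}),
\qquad
\beta_i:=\tfrac{1}{\sqrt2}(\partial_{x_i}+\mathrm{i}\partial_{y_i}).
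\]
These are the annihilation operators of two independent Fock spaces, and we have $z_i=\sqrt2(\alpha_i^*+\beta_i)$ and $\bar{z}_i=\sqrt2(\beta_i^*+\alpha_i)$.
The matrix $\tilde{Z}$ acts as $\sum_iz_i\tilde{A}_i$ on the first summand and as $\sum_i\bar{z}_i\tilde{A}_i$ on the second, and it exchanges the summands.
By symmetry, we may assume $u$ lies in the first.
Let $\mathcal{H}_k$ consist of the vectors with $\lceil k/2\rceil$ particles of type $\alpha$ and $\lfloor k/2\rfloor$ of type $\beta$, taking values in the first summand for even $k$ and in the second for odd $k$.
Then $Y$ maps $\mathcal{H}_k$ into $\mathcal{H}_{k+1}\oplus\mathcal{H}_{k-1}$.
The raising map is $\sqrt2Q\sum_i\tilde{A}_i\alpha_i^*$ for even $k$ and $\sqrt2Q\sum_i\tilde{A}_i\beta_i^*$ for odd $k$.
In both cases, $f$ has exactly $\lfloor k/2\rfloor$ particles of the type being created.
Repeating~\eqref{eq.creation} for that type gives
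\[
\|f_+\|^2\leq2\big(\sigma^2+a+\lfloor k/2\rfloor\theta\big)\|f\|^2\leq b_k^2\|f\|^2,
\]
and~\eqref{eq.ladder} follows as before.

We now treat the two cases together.
Let $c_k\in[0,1]$ be the norm of the map $f\mapsto E_t(Y)f$ on $\mathcal{H}_k$.
Since $t\|E_t(Y)f\|\leq\|E_t(Y)Yf\|$, the decomposition~\eqref{eq.ladder} gives
\[
tc_0\leq b_0c_1,
\qquad
tc_k\leq b_kc_{k+1}+b_{k-1}c_{k-1}
\quad(k\geq1).
\]
Whenever $2b_k\leq t$, put $r_k:=\exp(\arccosh\frac{t}{2b_k})$, so that $t=b_k(r_k+1/r_k)$.
We show by induction that $c_{k+1}\geq r_kc_k$ for all such $k$.
This is immediate for $k=0$.
For $k\geq1$, since $b_k$ increases and $r_k$ decreases with $k$,
\[
b_kc_{k+1}
\geq(t-b_{k-1}/r_{k-1})c_k
\geq(t-b_k/r_k)c_k
=b_kr_kc_k.
\]
Hence $\E\|E_t(Y)u\|^2\leq c_0^2\leq\prod_kr_k^{-2}$.
Finally, a left Riemann sum of a decreasing function dominates its integral, and so Lemma~\ref{lem.calculus}(c) gives
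\[
2\sum_{k:\,2b_k\leq t}\log r_k
\geq\frac2\theta\int_{\tau^2}^{t^2/4}\arccosh\Big(\frac{t}{2\sqrt{b}}\Big)\,db
=\frac{J_\tau(t)}{\theta}.
\qedhere
\]
\end{proof}

The hypothesis of Lemma~\ref{lem.tail} always holds with $a=0$ and $\theta=\kappa^2$.
We would like to lower $\theta$ to roughly $\lambda_N$ by deleting roughly $N$ directions from $\C^d$.
The obstacle is that the top $N$ eigenvectors of $T$ live in $\C^d\otimes\C^n$, and a single one of them may involve every direction in $\C^d$.
The following lemma shows that eigenvectors this spread out contribute little to $T^{(k)}$.
It is an instance of the principle known in quantum information as monogamy of entanglement~\cite{Terhal}.

\begin{lemma}
\label{lem.monogamy}
Suppose $0\preceq M\preceq I$ on $\C^d\otimes\C^n$, and that $\Tr M\leq N$ and $\Tr_2M\preceq e^{-\gamma}I$ for some $N\geq1$ and $\gamma>0$.
Then for every integer $p\geq\max\{k,\gamma+\log N\}$,
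\[
\|M^{(k)}\|\leq3p/\gamma.
\]
\end{lemma}

\begin{proof}
Expand $(M^{(k)})^p$ into words $W=M_{l_1}\cdots M_{l_p}$.
Suppose $W$ has $r$ distinct indices.
Without changing its norm, we regard $W$ as an operator on factor $0$ and these $r$ factors.
We evaluate
\[
\Tr WW^*=\Tr\big(M_{l_1}\cdots M_{l_p}M_{l_p}\cdots M_{l_1}\big)
\]
from the middle outward, tracing out each factor as soon as it is no longer needed.
That is, put $K_{p+1}:=I$, and for $q=p,\ldots,2$, define
\[
K_q:=
\begin{cases}
M_{l_q}K_{q+1}M_{l_q}&\text{if }l_q\in\{l_1,\ldots,l_{q-1}\},\\
\text{the partial trace of }M_{l_q}K_{q+1}M_{l_q}\text{ over factor }l_q&\text{otherwise.}
\end{cases}
\]
If $0\preceq K_{q+1}\preceq cI$, then $0\preceq M_{l_q}K_{q+1}M_{l_q}\preceq cM_{l_q}$.
Thus $K_q\preceq cI$ in the first case and $K_q\preceq ce^{-\gamma}I$ in the second.
The second case occurs $r-1$ times, and $K_2$ acts on factors $0$ and $l_1$.
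Therefore,
\[
\|W\|^2\leq\Tr WW^*=\Tr(M_{l_1}K_2M_{l_1})\leq Ne^{-\gamma(r-1)}\leq e^{p-\gamma r}.
\]
There are at most $2^k\leq2^p$ sets of indices, and a set of size $r$ supports at most $r^p$ words.
It follows that
\[
\|M^{(k)}\|^p
\leq2^pe^{p/2}\max_{r>0}r^pe^{-\gamma r/2}
=\bigg(\frac{4p}{\sqrt{e}\,\gamma}\bigg)^p.
\qedhere
\]
\end{proof}

We can now choose the basis.

\begin{lemma}
\label{lem.basis}
Suppose $A_1,\ldots,A_n$ are self-adjoint with $\kappa=1$.
There is an orthonormal basis $\{u_i\}$ whose projections $Q_i$, defined as in Lemma~\ref{lem.peel}, satisfy
\[
(Q_iTQ_i)^{(k)}\preceq\big(12\sqrt{\mu+1}+k\theta_i\big)I,
\qquad
\frac{1}{\theta_i}:=\max\bigg\{1,\frac{\log i}{(\mu+6)^2}\bigg\},
\]
for all $i$ and $k$.
If the tuple consists of dilations, then each $u_i$ can be taken in one of the two summands.
\end{lemma}

\begin{proof}
Put $\nu:=\mu+1$.
Let $\psi_1,\psi_2,\ldots$ be orthonormal eigenvectors of $T$ for $\lambda_1,\lambda_2,\ldots$, and define
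\[
R:=\sum_q q^{-1-1/\nu}\,\Tr_2(\psi_q\psi_q^*).
\]
Then $R\succeq0$ and $\Tr R\leq1+\nu\leq e^\nu$.
Let $\{u_i\}$ be an eigenbasis of $R$ in order of decreasing eigenvalue, so that $Q_iRQ_i\preceq(e^\nu/i)I$.
A product of two dilations is block diagonal.
For dilations, we may therefore choose the $\psi_q$ so that $R$ is block diagonal, and then choose each $u_i$ within a summand.

If $\theta_i=1$, then the claim follows from $T\preceq I$.
Otherwise, $j:=\log i>(\nu+5)^2$, and we put
\[
s_0:=(\nu+1)^2/j,
\qquad
s_1:=(\nu+2)^2/j<1.
\]
For $s\in[s_1,1]$, let $\Pi_s$ denote the spectral projection of $T$ for $(s,\infty)$.
By the definition of $\mu$, its rank is at most $N:=e^{\nu^2/s}$.
Thus $\Tr_2\Pi_s\preceq N^{1+1/\nu}R$, and since $s\leq1$,
\[
\Tr_2(Q_i\Pi_sQ_i)
\preceq e^{(\nu^2+\nu)/s+\nu-j}I
\preceq e^{-\gamma}I,
\qquad
\gamma:=j\Big(1-\frac{s_0}{s}\Big)>0.
\]
Since $\gamma+\log N\leq j$, Lemma~\ref{lem.monogamy} applies with $p:=k+\lceil j\rceil\leq k+2j$, giving
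\[
\|(Q_i\Pi_sQ_i)^{(k)}\|\leq3\Big(2+\frac{k}{j}\Big)\frac{s}{s-s_0}.
\]
Next, $s_1-s_0\geq s_0/\nu$ and $s_0<1$, and so
\[
\int_{s_1}^1\frac{s}{s-s_0}\,ds
\leq1+s_0\log\frac{\nu}{s_0}
\leq2+\log\nu
\leq2\sqrt\nu.
\]
Combining these estimates with $T\preceq s_1I+\int_{s_1}^1\Pi_s\,ds$, we conclude that
\[
(Q_iTQ_i)^{(k)}
\preceq\bigg(12\sqrt\nu+k\,\frac{(\nu+2)^2+6\sqrt\nu}{j}\bigg)I
\preceq\bigg(12\sqrt\nu+k\,\frac{(\nu+5)^2}{j}\bigg)I.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By homogeneity, we may assume $\kappa=1$.
Then $\mu\geq\sqrt{\log2}$, and $\sigma\geq1$ by Proposition~\ref{prop.fock}.
For~(a), put $H:=X$ and $\eta:=1$.
For~(b), put $H:=\tilde{Z}$ and $\eta:=\sqrt2$.
Take the basis from Lemma~\ref{lem.basis}, write $H_i:=Q_iHQ_i$, and define
\[
\tau:=\eta\big(\sigma^2+12\sqrt{\mu+1}\big)^{1/2},
\qquad
t_0:=\Phi(\tau,\mu+6),
\qquad
t:=t_0+1.
\]
Lemma~\ref{lem.calculus}(d) gives $t_0\leq\Phi(\eta\sigma,\mu)+C$, and so it suffices to prove $\E\|H\|\leq t_0+C$.

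The function $J_\tau$ is convex with $J_\tau'(t)\geq1$, and $\theta_i\leq1$.
Lemma~\ref{lem.tail} therefore gives
\[
\E\big\langle u_i,|H_i|E_t(H_i)u_i\big\rangle
\leq te^{-J_\tau(t)/\theta_i}+\int_t^\infty e^{-J_\tau(s)/\theta_i}\,ds
\leq(t+1)e^{-J_\tau(t)/\theta_i}.
\]
By Lemma~\ref{lem.calculus}(b), we have $J_\tau(t)\geq(\mu+6)^2+2\Delta$ with $\Delta:=\sqrt{t_0}/3$.
Using both terms in the definition of $1/\theta_i$, along with $\mu+6\leq t_0$, we get
\[
\frac{J_\tau(t)}{\theta_i}\geq\Delta+\Big(1+\frac{\Delta}{t_0^2}\Big)\log i.
\]
Since $\sum_{i\geq1}i^{-1-\epsilon}\leq1+1/\epsilon$, Lemma~\ref{lem.peel} now yields
\[
\E\|H\|\leq t_0+1+3(t_0+2)\big(1+3t_0^{3/2}\big)e^{-\sqrt{t_0}/3}.
\]
The last term is bounded by a universal constant.
\end{proof}

\section{An application to Gaussian Cayley matrices}

We first compute the crossing spectrum of a group.
Computations of this kind appear in Section~5.1 of~\cite{BKNPW} and, in the language of Latin squares, in work of Eberhard, Manners, and Mrazovi\'c~\cite{EMM}.
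We include the argument because we need the multiplicities.

\begin{lemma}
\label{lem.spectrum}
The crossing spectrum of the dilations of $\{\rho_S(g)\}_{g\in G}$ consists of $d_\pi^3(d_\pi+1)$ copies of $n/d_\pi$ for each $\pi\in S$.
\end{lemma}

\begin{proof}
Realize each $\pi$ by unitary matrices.
Then $T$ is unitarily equivalent to the direct sum over $\pi\in S$ of $d_\pi$ copies of each of the block matrices $[\pi(h^{-1}g)]_{g,h}$ and $[\pi(hg^{-1})]_{g,h}$.
These two are equivalent under the relabeling $g\mapsto g^{-1}$.
The first, which we call $T_\pi$, acts on functions $F\colon G\to\C^{d_\pi}$ by
\[
(T_\pi F)(g)=\sum_{h\in G}\pi(h)^*\pi(g)F(h).
\]
Its range lies in the span of the functions $F_{abc}(g):=\pi(g)_{ab}e_c$, which are linearly independent.
Schur's lemma gives $\sum_h\pi(h)^*B\pi(h)=\frac{n}{d_\pi}(\Tr B)I$ for every matrix $B$, and so
\[
(T_\pi F_{abc})(g)
=\sum_{h\in G}\pi(h)^*\big(\pi(g)e_ce_a^*\big)\pi(h)e_b
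=\frac{n}{d_\pi}F_{acb}(g).
\]
Thus, the only positive eigenvalue of $T_\pi$ is $n/d_\pi$, and it has multiplicity $d_\pi^2(d_\pi+1)/2$.
\end{proof}

The lower bound in Theorem~\ref{thm.cayley} requires a tail estimate that matches Lemma~\ref{lem.tail}(b).
Let $W$ be a $D\times D$ matrix of independent complex Gaussians, normalized so that $\E|W_{ab}|^2=1$.
The exponential rate below is classical (see~\cite{Johansson}), but we need a version that is uniform in $D$ and $s$.

\begin{lemma}
\label{lem.ginibre}
For every $D\in\mathbb{N}$, we have $\E\|W\|\geq2\sqrt{D}-C$ and
\[
\mathbb{P}\{\|W\|\geq s\}\geq(s+1)^{-8}e^{-2J_{\sqrt{D}}(s+1)},
\qquad
s\geq2\sqrt{D}.
\]
\end{lemma}

\begin{proof}
By~\cite{Johansson}, $D^{-1/3}(\|W\|^2-4D)$ converges in distribution.
The median of $\|W\|$ is therefore at least $2\sqrt{D}-C$, and Gaussian concentration gives the first claim.

For the second, let $L_0,L_1,\ldots$ be the Laguerre polynomials, which are orthonormal for the weight $e^{-y}$ on $(0,\infty)$.
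The eigenvalues of $W^*W$ form the Laguerre unitary ensemble, whose gap probabilities~\cite{Forrester} are given by
\[
\mathbb{P}\{\|W\|<s\}=\det(I-\Gamma),
\qquad
\Gamma:=\bigg[\int_{s^2}^\infty L_k(y)L_l(y)e^{-y}\,dy\bigg]_{k,l=0}^{D-1}.
\]
Since $0\preceq\Gamma\preceq I$, it follows that
\begin{equation}
\label{eq.laguerre}
\mathbb{P}\{\|W\|\geq s\}\geq\|\Gamma\|\geq\int_{s^2}^\infty L_{D-1}(y)^2e^{-y}\,dy.
\end{equation}
Fix $y\geq4D$.
The numbers $\ell_k:=(-1)^kL_k(y)$ satisfy $\ell_0=1$ and
\[
(k+1)\ell_{k+1}=(y-2k-1)\ell_k-k\ell_{k-1}.
\]
For $b\in[1,D]$, put $r(b):=\exp(2\arccosh\sqrt{y/(4b)})$.
This function is decreasing, and it satisfies $b(r(b)+2+1/r(b))=y$.
We claim that $\ell_k\geq r(k)\ell_{k-1}>0$ for $1\leq k\leq D$.
Indeed, $\ell_1=y-1\geq r(1)$, and inductively,
\[
(k+1)\frac{\ell_{k+1}}{\ell_k}
\geq y-2(k+1)-\frac{k+1}{r(k+1)}
=(k+1)r(k+1).
\]
Lemma~\ref{lem.calculus}(c) then gives
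\[
\log\ell_{D-1}\geq\int_1^D\log r(b)\,db=J_1(\sqrt{y})-J_{\sqrt{D}}(\sqrt{y}).
\]
Integrating $\sqrt{x^2-4}\geq x-4/x$ shows that $2J_1(\sqrt{y})\geq y-4\log y$.
Hence, the integrand in~\eqref{eq.laguerre} is at least $y^{-4}e^{-2J_{\sqrt{D}}(\sqrt{y})}$.
Integrating over $[s^2,(s+1)^2]$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cayley}]
Each dilation squares to the identity, so $\sigma^2=n$.
Lemma~\ref{lem.spectrum} gives the formulas for $\kappa$ and $\mu$, and the upper bound in~(a) is Theorem~\ref{thm.main}(b).

For the lower bound, write $\mu^2=\max_D\frac{n}{D}\log N_D$, where $N_D$ is the argument of the logarithm in the theorem and $N_0:=1$.
Fix a maximizer $D$, and let $K$ be the number of $\pi\in S$ of degree exactly $D$.
Maximality gives $N_D\geq2$ and $N_{D-1}\leq N_D^{1-1/D}$, and so
\begin{equation}
\label{eq.count}
2D^4K\geq N_D-N_{D-1}\geq N_D(1-2^{-1/D})\geq\frac{N_D}{2D}.
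\end{equation}
In particular, $K\geq1$, and hence $n/D\leq\kappa^2$.
By Schur orthogonality (Lemma~7 in~\cite{BKMZ}), the $K$ distinct blocks of $Z_{G,S}$ of degree $D$ are distributed as $\sqrt{2n/D}$ times independent copies $W_1,\ldots,W_K$ of $W$.
Abbreviate $J:=J_{\sqrt{D}}$, and define $t\geq2\sqrt{D}$ by $2J(t)=\log N_D$.
By homogeneity, $\Phi(\sqrt2\sigma,\mu)=\sqrt{2n/D}\cdot t$.
It therefore suffices to show that
\[
\E\max_{q\leq K}\|W_q\|\geq t-C.
\]

If $t<2\sqrt{D}+20$, then this follows from the first part of Lemma~\ref{lem.ginibre}.
Otherwise, $t\geq22$, and so $19(t-19)\geq t$.
Lemma~\ref{lem.calculus}(b) then gives
\[
2J(t)-2J(t-19)\geq19\sqrt{t}\geq19\log t.
\]
By Lemma~\ref{lem.ginibre}, it follows that
\[
P:=\mathbb{P}\{\|W\|\geq t-20\}\geq t^{-8}e^{-2J(t-19)}\geq t^{11}/N_D.
\]
Meanwhile, \eqref{eq.count} gives $K\geq N_D/(4D^5)\geq N_D/t^{10}$.
Thus $KP\geq t$, and by independence,
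\[
\E\max_{q\leq K}\|W_q\|\geq(t-20)(1-e^{-t})\geq t-21.
\]

For (b), the trivial representation gives $\mu\geq\sqrt{n}=\sigma=\kappa$, and so $\Phi(\sigma,\mu)\asymp\mu$.
Lemma~6 in~\cite{BKMZ} states that $\E\|X_G\|\leq\E\|Z_G\|\leq2\E\|X_G\|$.
Combining this with~(a) and~\eqref{eq.source} gives
\[
\mu\lesssim\E\|Z_G\|+\sqrt{n}\lesssim\E\|X_G\|\lesssim\sqrt{n}\cdot m(G).
\]
Conversely, put $r:=\mu/\sqrt{n}\geq1$.
For each $D$, at most $e^{r^2D}$ irreducible representations have degree $D$.
Taking $s=2r$ in~\eqref{eq.source} then gives $m(G)\leq2r+\sum_{D\geq1}e^{-r^2D}\leq3r$.
\end{proof}

\section{Discussion}

We have seen that the numbers $n/d_\pi$ have a counterpart for every Gaussian series, and that complex Gaussian Cayley matrices are extremal for the resulting bound up to an error of order $\kappa$.
In fact, groups trace out the entire function $\Phi$.
Fix $c>0$, take $G=\Alt(q)^K$ with $K=\lceil e^{cq}\rceil$, and let $S$ consist of the nontrivial representations.
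For large $q$, the group $\Alt(q)$ has $e^{O(\sqrt{q})}$ irreducible representations, and its smallest nontrivial degree is $q-1$.
An irreducible representation of $G$ of degree at most $D$ then has at most $\log D/\log(q-1)$ nontrivial factors.
It follows that $\mu^2/n\to c$ and $\kappa^2/n\to0$ as $q\to\infty$, and so
\[
\tfrac{1}{\sqrt{n}}\E\|Z_{G,S}\|\to\Phi(\sqrt2,\sqrt{c}).
\]

The function $\Phi$ cannot be lowered in Theorem~\ref{thm.main}(a) either.
Let $X$ be the direct sum of $\lceil e^{cD/2}\rceil$ independent $D\times D$ matrices from the Gaussian orthogonal ensemble, with off-diagonal variance $1/D$.
Then $\sigma\to1$, $\kappa^2\leq2/D$, and $\mu^2\leq c+o(1)$ as $D\to\infty$.
The top eigenvalue of each block exceeds a fixed $t>2$ with probability $e^{-D(J_1(t)/2+o(1))}$~\cite{BDG}, and so $\E\|X\|\to\Phi(1,\sqrt{c})$.

There are two limitations.
First, Theorem~\ref{thm.cayley}(a) has no analogue for real variables.
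The groups $\mathbb{Z}_2^k$ and $\mathbb{Z}_{2^k}$ have the same crossing spectrum, while $\E\|X_G\|$ is asymptotic to $\sqrt{2n\log n}$ for the first and to $\sqrt{n\log n}$ for the second.
It is natural to look for a further parameter that extends the Frobenius--Schur indicator to arbitrary tuples.
Second, Theorem~\ref{thm.main} is not two-sided in general.
Replacing each $A_i$ by $A_i\otimes I$ inflates $\mu$ without changing the norm, so repeated blocks should be discarded before the theorem is applied.

Finally, Theorem~\ref{thm.main} covers the patterned matrices proposed at the end of~\cite{BKMZ}, for which representation theory is unavailable.
For the $n$ permutation matrices of a Latin square, $T/n$ is the transition matrix of a reversible Markov chain of the kind studied in~\cite{EMM}.
If $\Tr(T/n)^{2q}\leq B$ for some $q\in\mathbb{N}$, then $\lambda_k\leq n\min\{1,(B/k)^{1/(2q)}\}$, and therefore
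\[
\E\|X\|\lesssim\sqrt{n(q+\log B)}.
\]
We do not know a combinatorial description of the Latin squares for which Theorem~\ref{thm.main} is sharp.

\end{document}
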